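# The Eluder Dimension Determines the Competitive Ratio of Online Learning with Knapsacks

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online learning with $m$ resources, each with budget $\rho T$. The best known constant competitive ratio on adversarial inputs is $1/\rho$, whatever the problem. We determine the optimal ratio for every action set and every class of cost functions. It equals an $\ell_1$ eluder coefficient of the class, provided that a regret minimizer exists and that rewards may be proportional to costs. For binary costs of eluder dimension $d<1/\rho$, it is exactly $d(1+\ln\frac1{d\rho})$. The same formula with $d=K$ settles adversarial bandits with knapsacks, where we attain it under bandit feedback with additive error $\tilde O(\sqrt{KT})$. We then find the exact trade-off between adversarial and stochastic costs, which shows that no algorithm is optimal in both worlds when $d<1/\rho$. Finally, we obtain ratios of order $1/\sqrt\rho$, with matching lower bounds, for smoothed and for drifting costs on arbitrary finite action sets.

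## 1 Introduction

We consider a decision maker who acts for $T$ rounds under $m$ resource constraints. In each round they pick an action, and only afterwards learn its reward and its consumption. Every resource has budget $B$, and play ends when a budget runs out. The model goes back to the *Bandits with Knapsacks* (BwK) problem of Badanidiyuru et al. (2018), and it covers dynamic pricing and budget pacing in ad auctions.

Sublinear regret is possible on i.i.d. inputs. On adversarial inputs it is not, and algorithms are compared by their *competitive ratio* against the best fixed mixture of actions (Immorlica et al., 2022). For $B=\rho T$, Celli, Castiglioni and Kroer (2022) gave a single algorithm with $\tilde O(\sqrt T)$ stochastic regret and competitive ratio $1/\rho$. It applies to any action set that has a regret minimizer.

The ratio $1/\rho$ cannot be improved for all problems at once (Fikioris and Tardos, 2023), and it has become the standard target. However, it is weak when budgets are tight, and it is the same for two arms as for a continuum of bidding policies. This leaves two questions:

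- *What is the optimal competitive ratio of a given problem, and which property of the problem determines it?*
- *Can that ratio be combined with optimal performance on stochastic inputs?*

We answer both. The answers involve the function

$$\varphi(d,\rho):=\begin{cases} d\left(1+\ln\frac1{d\rho}\right)&\text{if } d\rho<1,\\ 1/\rho&\text{otherwise.}\end{cases}$$

**Optimal competitive ratios.** The ratio is governed by how often an action that has been cheap so far can become expensive. This is what the *eluder dimension* measures, a notion introduced for exploration in stochastic bandits. One meta-algorithm attains every entry of the following table, for any fixed number of resources.

| Costs | Optimal ratio |
|---|---|
| Any class $\mathcal C$ | $\max\{1,\mathcal E(\mathcal C,\rho)\}$, where $\mathcal E$ is the eluder coefficient |
| Any binary class of eluder dimension $d$; $d$ arms | $\varphi(d,\rho)$ |
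| Linear span of dimension $d$ | $(1+o(1))\,d\ln(1/\rho)$ |
| $\sigma$-smooth | between $\sqrt{2(1-\sigma)/(\sigma\rho)}-3$ and $\sqrt{2/(\sigma\rho)}$ |
| Total drift $V$ | $(1+o(1))\sqrt{2V/\rho}$ |

The last three rows describe the worst finite action set as $\rho\to0$. With five arms and $\rho=10^{-4}$, the optimal ratio is about $43$, compared with the previous $10{,}000$.

**Best-of-many-worlds guarantees.** For the classes in the second row, we determine exactly which ratios are compatible with earning a $\beta$ fraction of the optimum under stochastic costs (Theorem 8). At $\beta=1$ nothing below $1/\rho$ is possible. For every fixed $\beta<1$ the ratio is logarithmic in $1/\rho$. In the example above, one can keep $90\%$ of the stochastic optimum with ratio $201$.

**Applications.** We attain $\varphi(K,\rho)$ for $K$-armed BwK in polynomial time under bandit feedback (Theorem 10). We also improve the ratios of Celli et al. (2022) for repeated Stackelberg games and first-price auctions.

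## 2 Related Work

**Adversarial BwK.** Immorlica et al. (2022) proved an $O(m\log T)$ ratio, and a logarithmic lower bound with one non-void arm. Kesselheim and Singla (2020) obtained $O(\log m\log T)$, and Sarkar et al. (2025) obtained logarithmic overspending for all budgets. These bounds grow with $T$. The constant $1/\rho$ of Celli et al. (2022) parallels results of Balseiro and Gur (2019) and Balseiro et al. (2023) for second-price auctions and online allocation. Fikioris and Tardos (2023) improve on it when both rewards and costs fluctuate by bounded factors. Our upper bounds allow arbitrary fluctuations in rewards. The growing rewards in our lower bound are a device from Balseiro and Gur (2019) and Immorlica et al. (2022).

**Paced baselines.** Stradi et al. (2025) and Braverman et al. (2025, 2026) obtain sublinear regret against comparators that stay close to a spending schedule fixed in advance. We keep the standard baseline and derive a schedule online from the observed costs. For paced comparators, their rates are sharper than the $o(T)$ that we need in Section 7.

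**Eluder dimension.** The dimension and its pigeonhole argument are due to Russo and Van Roy (2013). We use the $\ell_1$ version of Liu et al. (2022); Li et al. (2022) study the binary case. Our coefficient is an $\ell_1$ relative of the sequential extrapolation coefficient of Xie et al. (2023). To our knowledge, none of these quantities has been related to competitive ratios.

**Other related work.** Exponential prices go back to Awerbuch et al. (1993), and Sarkar et al. (2025) combine them with a scale-adaptive learner. Our bandit algorithm uses the estimator of Neu (2015) and a rescaling penalty in the style of Cutkosky and Orabona (2018) and Mhammedi (2022). Smooth adversaries are as in Haghtalab et al. (2021). Our bound for them resembles potential arguments of Xie et al. (2023) and Block et al. (2024).

## 3 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $z^+=\max\{z,0\}$.

**Basic setup.** In round $t$ the decision maker plays $x_t\in\mathcal X$. They then observe a reward function $f_t:\mathcal X\to[0,1]$ and cost functions $c_{t,1},\dots,c_{t,m}$ from a class $\mathcal C\subseteq[0,1]^{\mathcal X}$. Bandit feedback is treated in Section 9.1. All functions vanish on a *void action* $\varnothing$. Each budget is $B=\rho T$, with $\rho\in(0,1)$. The reward collected before any budget is exceeded is denoted by $\mathrm{REW}$.

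Let $\Xi$ be the set of finitely supported mixtures of actions. Functions extend to $\Xi$ by expectation. For $\theta\in[0,1]$, the mixture $\theta\xi$ follows $\xi$ with probability $\theta$ and is void otherwise. We write $c_{I,i}=\sum_{t\in I}c_{t,i}$ and $C_{t,i}=c_{[t],i}$, and we drop $i$ when considering a single resource.

**Baselines.** Let $P_t:=\{\xi\in\Xi: C_{t,i}(\xi)\le B\ \forall i\}$. As in Fikioris and Tardos (2023), the value of the best fixed mixture is

$$\mathrm{OPT}^{\mathrm{FD}}:=\sup_{\tau\le T}\ \sup_{\xi\in P_\tau}\ \sum_{t\le\tau}f_t(\xi).$$

For $\alpha\ge1$, an algorithm is *$\alpha$-competitive* if $\mathbb E[\mathrm{REW}]\ge\mathbb E[\mathrm{OPT}^{\mathrm{FD}}]/\alpha-o(T)$ uniformly over inputs, with $\rho$ and $m$ fixed.

More generally, a *baseline* $Q$ is a sequence of sets $\Xi\supseteq Q_1\supseteq Q_2\supseteq\cdots$, all containing $\varnothing$, where $Q_t$ is determined by the costs up to round $t$. We define $\mathrm{OPT}^Q$ by replacing $P_\tau$ with $Q_\tau$.

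**Regret minimization.** The upper bounds use a primal regret minimizer as a black box.

**Assumption 1.** There are a number $R\in[\sqrt T,T]$ and an algorithm with the following property. For any $\Lambda\ge1$, let the utilities be $u_t=(f_t-\langle\lambda_t,c_t\rangle)/\Lambda$, where $\lambda_t\ge0$ is announced before round $t$ and $\|\lambda_t\|_1\le\Lambda$. The utilities may depend on the past. Then, with probability at least $1-\delta/T$,
$$\sum_{t\le\tau}\big(u_t(x)-u_t(x_t)\big)\le R\qquad\text{for all }x\in\mathcal X,\ \tau\le T.$$

In asymptotic statements we take $\delta=1/T$ and require $R=o(T)$. For finite $\mathcal X$, Hedge gives $R=O(\sqrt{T\ln(|\mathcal X|T/\delta)})$.

The lower bounds need the following condition, which is automatic when rewards are unrestricted.

**Assumption 2.** For every $c\in\mathcal C$ and $\theta\in[0,1]$, the function $\theta c$ is an admissible reward.

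## 4 Relays and the Eluder Coefficient

### 4.1 Relays

Each mixture in $P_t$ respects the budget. However, a learner may have to follow different mixtures at different times, and their combined spending can be much larger.

**Definition (Relay).** An *$n$-leg relay* for $Q$ consists of a resource $i$, times $0=t_0\le\dots\le t_n\le T$, and mixtures $\xi_j\in Q_{t_j}$, where $Q_0:=\Xi$. Its legs are $I_j=(t_{j-1},t_j]$ and its cost is $\sum_jc_{I_j,i}(\xi_j)$. The supremum of this cost is denoted by $\mathrm{rel}_n(Q)$.

**Definition (Eluder coefficient).** For $c_1,\dots,c_T\in\mathcal C$, let $s_t:=\sup\{c_t(\xi):C_t(\xi)\le\rho T\}$. Then
$$\mathcal E(\mathcal C,\rho):=\sup_{T}\ \sup_{c_1,\dots,c_T\in\mathcal C}\ \frac1{\rho T}\sum_{t=1}^Ts_t .$$

Clearly $\mathcal E\le1/\rho$. A mixture in $P_{t_j}$ spends at most $s_t$ in each round $t\le t_j$, so
$$\mathrm{rel}_n(P)\le\mathcal E(\mathcal C,\rho)\,B\qquad\text{for all }n.\tag{1}$$

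### 4.2 On the Eluder Dimension

For $\gamma>0$, let $\dim_\gamma(\mathcal C)$ be the largest length of a sequence $(g_j,x_j)\in\mathcal C\times\mathcal X$ such that, for some $\gamma'\ge\gamma$,
$$\sum_{k<j}g_k(x_j)\le\gamma'<g_j(x_j)\qquad\text{for all }j.$$
For a binary class and any $\gamma<1$, this says that $g_j(x_j)=1$ and $g_k(x_j)=0$ for $k<j$. We then speak simply of the eluder dimension.

**Theorem 1.**

*(a) Let $\mathcal C$ be a binary class of eluder dimension $d\in[1,\infty]$, or the class of all $[0,1]$-valued costs on $d$ non-void arms. Then $\mathcal E(\mathcal C,\rho)=\varphi(d,\rho)$. If $d<\infty$, every cost sequence satisfies*
$$\sum_t(s_t-\mu)^+\le dB\ln(1/\mu)\qquad\text{for all }\mu\in(0,1].\tag{2}$$

*(b) For any class, let $d^*$ be the largest integer $k\ge1$ with $\dim_{k\rho}(\mathcal C)\ge k$, or $0$ if there is none. Then*
$$d^*/2\le\mathcal E(\mathcal C,\rho)\le2+4d^*\ln^2(e/\rho).$$

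*(c) If $\mathcal C$ spans a space of dimension $d$, then $\mathcal E(\mathcal C,\rho)\le(1+a)\,d\ln\!\big(1+\frac1{a\rho}\big)$ for every $a>0$.*

Taking $a=1/\ln(e/\rho)$ in (c) gives $(1+o(1))\,d\ln(1/\rho)$ as $\rho\to0$, which is tight by (a). Proofs not given in the main text are in Appendix A.

## 5 Meta-Algorithm

The meta-algorithm competes with any baseline whose relays fit within the budget. It keeps a price for each resource. The price rises with the learner's spending, and falls with the largest amount that a mixture in the baseline could have spent. When prices outgrow the range of the regret minimizer, they are halved and the range is doubled. The halving pays for the regret incurred at the larger range.

> **Algorithm 1: Meta-algorithm for a baseline $Q$**
>
> **Parameters:** a step size $\eta$ and an integer $n$.
>
> **Initialization:** $\Lambda\gets1$. For each $i$, set $\lambda_i\gets\eta R/m$ and open an empty leg $I_i$.
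>
> For $t=1,\dots,T$:
>
> 1. **Primal decision.** Announce $\lambda_t:=\lambda$ and play the action $x_t$ proposed by the regret minimizer. As a safeguard, play $\varnothing$ from now on if some budget has less than $1$ left.
> 2. **Primal update.** Observe $(f_t,c_t)$ and return the utility $(f_t-\langle\lambda_t,c_t\rangle)/\Lambda$.
> 3. **Price increase.** For each $i$, set $\lambda_i\gets(1+\eta c_{t,i}(x_t))\lambda_i$.
> 4. **Price discount.** For each $i$, add $t$ to $I_i$ and compute its *size* $\ell=\sup_{\xi\in Q_t}c_{I_i,i}(\xi)$. If $\ell\ge B/n$, close the leg, set $\lambda_i\gets(1-\eta\ell)\lambda_i$, and open an empty leg.
> 5. **Rescaling.** If $\|\lambda\|_1>\Lambda$, set $\lambda\gets\lambda/2$ and $\Lambda\gets2\Lambda$, and restart the regret minimizer.

For finite $\mathcal X$ and $Q=\theta P$, line 4 is a linear program. Throughout, $L:=\ln(16mT^3/R^3)$.

**Theorem 2.** *Suppose Assumption 1 holds, and let $\varepsilon\in(0,\frac14]$ satisfy $\varepsilon B\ge8RL$. Run Algorithm 1 with $\eta=L/(\varepsilon B)$ and $n=\lceil2L/\varepsilon^2\rceil$. Against any adaptive adversary, with probability at least $1-\delta$,*
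$$\mathrm{rel}_n(Q)\le(1-3\varepsilon)B\quad\Longrightarrow\quad\mathrm{REW}\ge\mathrm{OPT}^Q-2R.$$

*Proof.* Let $b=B/n+1$. Since $R\ge\sqrt T$, we have $\varepsilon^2B\ge64R^2L^2/B\ge2L$. Hence
$$1/\eta\ge8R,\qquad\eta\le\varepsilon/2,\qquad\eta b\le\varepsilon.$$
Initially $\|\lambda\|_1\le1$, and line 3 at most doubles this norm. Thus $\|\lambda_t\|_1\le\Lambda$ in every round.

There are at most $T$ runs of the regret minimizer. Work on the event that all of them satisfy Assumption 1, and suppose that $\mathrm{rel}_n(Q)\le(1-3\varepsilon)B$. Fix $\tau$ such that the safeguard was not used in rounds $1,\dots,\tau$, and fix $\xi\in Q_\tau$. We proceed in three steps.

**Step 1: the legs.** One round before closing, a leg has size below $B/n$. Since the sets $Q_t$ shrink, every size is at most $b$. In particular, prices stay positive.

If a resource had $n$ closed legs, they would give $\mathrm{rel}_n(Q)\ge B$. So it has fewer than $n$, and their sizes sum to at most $(1-3\varepsilon)B$. The mixture $\xi$ spends at most $\ell$ on a closed leg of size $\ell$, and at most $b$ on an open leg.

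**Step 2: the reward.** Let $D$ and $H$ be the total amounts removed from $\|\lambda\|_1$ by lines 4 and 5, respectively, in rounds $1,\dots,\tau$. Summing all price changes gives
$$\eta\sum_{t\le\tau}\langle\lambda_t,c_t(x_t)\rangle=\|\lambda_{\tau+1}\|_1-\eta R+D+H.$$

Within a leg, the corresponding price decreases only through halvings. It is therefore at most its final value plus the amount it loses to halvings during the leg. For a closed leg, the final value means the price just before the discount, which removes $\eta\ell$ times that value. By Step 1,
$$\sum_{t\le\tau}\langle\lambda_t,c_t(\xi)\rangle\le D/\eta+b\big(\|\lambda_{\tau+1}\|_1+H\big).$$

Suppose there were $k$ halvings. They occurred at norms above $1,2,\dots,2^{k-1}$, so $H\ge(2^k-1)/2$. Since $1/\eta-b\ge6R$,
$$\sum_{t\le\tau}\langle\lambda_t,c_t(x_t)-c_t(\xi)\rangle\ge3R(2^k-1)-R.$$
The runs have total unnormalized regret at most $(2^{k+1}-1)R$. Therefore
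$$\sum_{t\le\tau}f_t(x_t)\ge\sum_{t\le\tau}f_t(\xi)+(2^k-3)R.\tag{3}$$

**Step 3: the consumption.** Inequality (3) gives $2^k\le3+T/R\le4T/R$. For each resource $i$,
$$2^k\ge\lambda_{\tau+1,i}=\frac{\eta R}{m}\,2^{-k}\prod_{t\le\tau}\big(1+\eta c_{t,i}(x_t)\big)\prod_{\text{closed legs}}(1-\eta\ell).$$
As $1/\eta\le T$, we have $\ln(m4^k/(\eta R))\le L$. Take logarithms, and use $\ln(1+\eta c)\ge\eta c/(1+\eta)$ and $-\ln(1-\eta\ell)\le\eta\ell/(1-\varepsilon)$. This yields
$$\sum_{t\le\tau}c_{t,i}(x_t)\le(1+\eta)\Big(\varepsilon B+\frac{1-3\varepsilon}{1-\varepsilon}B\Big)\le\Big(1+\frac\varepsilon2\Big)(1-\varepsilon)B\le B-1.$$
By induction on $\tau$, the safeguard is never used. Hence (3) holds for all $\tau$ and all $\xi\in Q_\tau$, which proves the theorem. ∎

**Corollary 3.** *Suppose Assumption 1 holds. Suppose also that, for each fixed $n$, we have $\mathrm{rel}_n(Q)\le B+o(T)$ with probability $1-o(1)$, uniformly over a family of inputs. Then some algorithm guarantees $\mathbb E[\mathrm{REW}]\ge\mathbb E[\mathrm{OPT}^Q]-o(T)$ on that family.*

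*Proof.* Fix $\varepsilon<1/4$, and choose $r\in(0,\varepsilon]$ with $8r\ln(16m/r^3)\le\varepsilon\rho$. For large $T$ we may take $R=rT$, and then $L$ and $n$ do not depend on $T$. Theorem 2, applied to $(1-4\varepsilon)Q$, gives $\mathrm{REW}\ge\mathrm{OPT}^Q-6\varepsilon T$ with probability $1-o(1)$. Let $\varepsilon\to0$ sufficiently slowly. ∎

## 6 Optimal Ratio for the Adversarial Setting

The next lemma shows that an adversary can make any algorithm pay for a relay. If each leg is far more rewarding than the previous ones, and may be the last, then the learner must keep up on every leg.

**Lemma 4.** *Fix an oblivious, possibly random, cost sequence, a resource $i$, consecutive intervals $I_1,\dots,I_n$, and $\kappa\in(0,1)$. For $j\in[n]$, let input $j$ have rewards $f_t=\kappa^{n-k}c_{t,i}$ for $t\in I_k$ with $k\le j$, and zero rewards elsewhere. Suppose that an algorithm has $\mathbb E[\mathrm{REW}]\ge\kappa^{n-j}v_j-R'$ on input $j$, for every $j$, where $R'\ge0$. Then*
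$$\sum_{j}v_j\le\frac{B+\kappa^{1-n}R'}{1-\kappa}.$$

*Proof.* Let $y_k$ be the expected consumption of resource $i$ during $I_k$ on input $n$, counting only rounds before a budget is exceeded. Then $\sum_ky_k\le B$. Inputs $j$ and $n$ agree through $I_j$, so the hypothesis reads
$$\sum_{k\le j}\kappa^{j-k}y_k\ge v_j-\kappa^{j-n}R'.$$
Sum over $j$ and bound both geometric series. ∎

The lemma holds even if the algorithm knows all costs in advance and sees $f_t$ before acting. We can now prove the main result.

**Theorem 5.** *Let $\alpha^*=\max\{1,\mathcal E(\mathcal C,\rho)\}$. Under Assumption 1, there is an algorithm that, against any adaptive adversary, guarantees*
$$\mathrm{OPT}^{\mathrm{FD}}-\alpha^*\,\mathrm{REW}\le32RL/\rho$$
*with probability at least $1-\delta$. Under Assumption 2, no algorithm is $\alpha$-competitive for any $\alpha<\alpha^*$, even against an oblivious adversary.*

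*Proof.* Let $\varepsilon=8RL/B$. If $\varepsilon>1/4$, the claimed error exceeds $T$. Otherwise, apply Theorem 2 to $Q=\frac{1-3\varepsilon}{\alpha^*}P$, whose relays are bounded by (1). The error is at most $3\varepsilon T+2\alpha^*R\le32RL/\rho$.

Now let $1\le\alpha<\mathcal E(\mathcal C,\rho)$. By definition, there are $g_1,\dots,g_n\in\mathcal C$ and mixtures $\xi_j$ with
$$\sum_{k\le j}g_k(\xi_j)\le\rho n\quad\text{for all }j,\qquad\sum_jg_j(\xi_j)>\alpha\rho n.$$
For large $T$, present each $g_j$ on all resources during an interval $I_j$ of $\lfloor T/n\rfloor$ rounds. The mixture $\xi_j$ is feasible at the end of $I_j$. So an $\alpha$-competitive algorithm satisfies Lemma 4 with $v_j=\lfloor T/n\rfloor g_j(\xi_j)/\alpha$ and $R'=o(T)$. Letting $T\to\infty$ and then $\kappa\to0$ gives $\sum_jg_j(\xi_j)\le\alpha\rho n$, a contradiction. ∎

The algorithm is tuned to the class. When the dimension is unknown, the achievable ratios obey a Kraft-type inequality.

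**Corollary 6 (Unknown dimension).** *Let $\mathcal C$ be binary, let Assumptions 1 and 2 hold, and let $1\le A_1\le A_2\le\cdots$. Call an algorithm $(A_d)$-competitive if it is $A_d$-competitive whenever the realized cost functions have eluder dimension at most $d$.*

- *Such an algorithm exists if $\sum_d1/A_d\le1/\ln(e/\rho)$.*
- *If one exists, then $\sum_{d\le D}1/A_d\le1/\ln\frac e{D\rho}$ for every $D\le1/\rho$ that is at most the eluder dimension of $\mathcal C$.*

The exact constants above are limits as $T\to\infty$. Up to constant factors, the characterization extends to sublinear budgets.

**Corollary 7 (Sublinear budgets).** *Fix $m$ and $\gamma>0$, and let $B\ge T^\gamma R$. For the classes of Theorem 1(a), under Assumptions 1 and 2, the least $\alpha\ge1$ for which $\mathbb E[\mathrm{REW}]\ge\mathbb E[\mathrm{OPT}^{\mathrm{FD}}]/\alpha-3R$ can be guaranteed is $\Theta(\min\{\varphi(d,B/T),\log T\})$.*

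## 7 Optimal Trade-Off with the Stochastic Setting

In this section and the next, $\mathcal X$ is finite and rewards are unrestricted, so both assumptions hold. Let $\bar c_t$ be the conditional mean of $c_t$ given the past, and let $\bar C_t=\sum_{s\le t}\bar c_s$. By the Azuma–Hoeffding inequality, with probability at least $1-1/T$,
$$|C_{t,i}(x)-\bar C_{t,i}(x)|\le\Delta\qquad\text{for all }t,i,x,\tag{4}$$
where $\Delta=O(\sqrt{T\ln(m|\mathcal X|T)})$.

When costs are i.i.d. with mean $\bar c$, the baseline is
$$\mathrm{OPT}^{\mathrm{LP}}:=\sup\Big\{\sum_{t\le T}f_t(\xi):\ \bar c_i(\xi)\le\rho\ \ \forall i\Big\}.$$
If the requests $(f_t,c_t)$ are i.i.d., its expectation is at least the value of the best dynamic policy (Celli et al., 2022).

**Theorem 8.** *Let $\mathcal C$ be as in Theorem 1(a), with $d\rho<1$. Let $\beta\in(0,1]$ and $1\le A\le1/\rho$. The following are equivalent.*

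1. *Some algorithm is $A$-competitive on all inputs, and earns $\beta\,\mathbb E[\mathrm{OPT}^{\mathrm{LP}}]-o(T)$ whenever costs are i.i.d.*
2. *$A\ge z+d\ln\frac1{z\rho}$, where $z=\max\{d,\beta A\}$.*

At $\beta=1$ the condition forces $A=1/\rho$, which exceeds $\varphi(d,\rho)$. For fixed $d$ and $\beta<1$, the least feasible ratio as $\rho\to0$ is
$$(1+o(1))\,\frac{d\ln(1/\rho)}{1-\beta}.$$

**Remark.** Little changes if the stochastic guarantee is required only when rewards are i.i.d. too. For $d$ arms, $A\ge\beta A+(d-1)\ln\frac1{A\rho}$ is still necessary (Appendix A.3).

## 8 Optimal Ratios for Non-Stationary Inputs

Rich classes have large eluder dimension. For them, the ratio can still be far below $1/\rho$ under mild restrictions on how costs are generated. None of the following models requires the input to be close to i.i.d. The algorithm knows only the parameter $d$, $\sigma$ or $V$.

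**Theorem 9.** *For every finite $\mathcal X$, the following ratios are achievable.*

1. ***Regimes.*** *If $\bar c_t$ takes at most $d$ distinct values, in any order: $\varphi(d,\rho)$.*
2. ***Smoothness.*** *If the conditional law of every $c_t$ has density at most $1/\sigma$ with respect to a fixed, unknown probability measure: $\sqrt{2/(\sigma\rho)}$.*
3. ***Drift.*** *If $\sum_t\|\bar c_{t+1}-\bar c_t\|_\infty\le V$, where $V>0$: $\sqrt{2V/\rho}+\ln(e/\rho)$.*

*The first ratio is optimal for $d$ arms. In the other two models, let $M=(1-\sigma)/\sigma$ and $M=V$, respectively. If $2\rho M\le1$, there is a finite $\mathcal X$ on which every competitive ratio is at least $\sqrt{2M/\rho}-3$.*

The upper bounds use finiteness only through Assumption 1 and through (4) with some $\Delta=o(T)$.

## 9 Applications

### 9.1 Multi-Armed Bandits with Knapsacks

Here there are $K$ non-void arms, and only the reward and costs of the played arm are observed. The sets $P_t$ are then unknown. Optimistic estimates of them turn out to be enough.

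**Theorem 10.** *The optimal competitive ratio of adversarial BwK with $K$ arms is $\alpha=\varphi(K,\rho)$. There is a polynomial-time algorithm with bandit feedback that, against any adaptive adversary, guarantees with probability at least $1-\delta$ that*
$$\mathrm{OPT}^{\mathrm{FD}}-\alpha\,\mathrm{REW}\le O\Big(\frac\alpha\rho\sqrt{KT\ln(mKT/\delta)}\Big).$$

Celli et al. (2022) obtain a bound of the same form with $\alpha=1/\rho$.

### 9.2 Repeated Stackelberg Games with Knapsacks

A leader with $n_L$ non-void actions commits to mixed strategies against followers of finitely many types, and pays costs linear in the commitment. Celli et al. (2022) show that, for any sequence of types and prices, the Lagrangian is maximized in a fixed finite set of strategies. Hedge on that set satisfies Assumption 1.

A mixture of commitments costs the same as its mean, so the eluder coefficient is at most that of $n_L$ arms. Theorem 5 therefore gives ratio $\varphi(n_L,\rho)$. This holds for any number of follower types, although rewards are discontinuous.

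### 9.3 Budget Pacing in Repeated First-Price Auctions

An action is a policy mapping each valuation $v$ to a bid of at most $v$. The ratios below are upper bounds only, since auction rewards need not satisfy Assumption 2.

**Finite valuations and bids.** Suppose there are $n_v$ valuations and $n_b$ bids. Treat each pair $(v,b)$ as an arm, whose weight under a mixture is the probability of bidding $b$ at $v$. In each round only the pairs with the current valuation incur cost, and their weights sum to at most one. The proof of (2) for arms, applied in each round to these pairs, gives ratio $\varphi(n_vn_b,\rho)$.

**Continuous valuations and bids.** Let $\mathcal X$ consist of the $1$-Lipschitz policies. Suppose that the valuation and the highest competing bid have a conditional joint density of at most $1/\sigma$ on $[0,1]^2$. Then the ratio $\sqrt{2/(\sigma\rho)}$ is achievable, because both requirements of Theorem 9 hold.

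- For prices in $[0,\Lambda]$, the chaining algorithm of Celli et al. (2022) has regret $O(\Lambda\sqrt T\log^2T)$. With Azuma–Hoeffding, this gives Assumption 1. Its thresholded bids may lie outside $\mathcal X$, which is harmless: Theorem 2 needs only that realized rewards and costs lie in $[0,1]$.
- For each $\epsilon>0$, finitely many pairs of policies $\pi^-\le\pi^+\le\pi^-+\epsilon$ bracket all of $\mathcal X$. Cost is monotone in the bid, and the mean costs of a pair differ by at most $\epsilon+\epsilon/\sigma$. Azuma–Hoeffding on the brackets gives (4) with $\Delta=o(T)$.

## References

- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- B. Awerbuch, Y. Azar, S. Plotkin. Throughput-competitive on-line routing. *FOCS*, 1993.
- A. Badanidiyuru, R. Kleinberg, A. Slivkins. Bandits with knapsacks. *JACM*, 2018.
- S. Balseiro, Y. Gur. Learning in repeated auctions with budgets: Regret minimization and equilibrium. *Management Science*, 2019.
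- S. Balseiro, H. Lu, V. Mirrokni. The best of many worlds: Dual mirror descent for online allocation problems. *Operations Research*, 2023.
- A. Block, A. Rakhlin, A. Shetty. On the performance of empirical risk minimization with smoothed data. *COLT*, 2024.
- M. Braverman, J. Liu, J. Mao, J. Schneider, E. Xue. A new benchmark for online learning with budget-balancing constraints. arXiv:2503.14796, 2025.
- M. Braverman, J. Liu, J. Mao, J. Schneider, E. Xue. Optimally pacing budget spending and learning. arXiv:2610.11074, 2026.
- A. Celli, M. Castiglioni, C. Kroer. Best of many worlds guarantees for online learning with knapsacks. arXiv:2202.13710, 2022. Preliminary version in *ICML* 2022.
- A. Cutkosky, F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*, 2018.
- G. Fikioris, É. Tardos. Approximately stationary bandits with knapsacks. *COLT*, 2023.
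- N. Haghtalab, T. Roughgarden, A. Shetty. Smoothed analysis with adaptive adversaries. *FOCS*, 2021.
- N. Immorlica, K. Sankararaman, R. Schapire, A. Slivkins. Adversarial bandits with knapsacks. *JACM*, 2022.
- T. Kesselheim, S. Singla. Online learning with vector costs and bandits with knapsacks. *COLT*, 2020.
- G. Li, P. Kamath, D. Foster, N. Srebro. Understanding the eluder dimension. *NeurIPS*, 2022.
- Q. Liu, A. Chung, C. Szepesvári, C. Jin. When is partially observable reinforcement learning not scary? *COLT*, 2022.
- Z. Mhammedi. Efficient projection-free online convex optimization with membership oracle. *COLT*, 2022.
- G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*, 2015.
- D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.
- D. Sarkar, S. Mukhopadhyay, A. Sinha. Online learning for approximately-convex functions with long-term adversarial constraints. arXiv:2508.16992, 2025.
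- F. Stradi, M. Castiglioni, A. Marchesi, N. Gatti, C. Kroer. No-regret learning under adversarial resource constraints: A spending plan is all you need! *NeurIPS*, 2025.
- T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade. The role of coverage in online reinforcement learning. *ICLR*, 2023.

## A Omitted Proofs

### A.1 Proofs for Section 4

We begin with three tools. For $\mu\in(0,1]$, let $h(y):=(\min\{1,B/y\}-\mu)^+$, with $h(0)=1-\mu$. This function is non-increasing, and $\int_0^\infty h=B\ln(1/\mu)$.

**Counting.** Given actions $x_t$, let $N(\gamma,y)$ be the number of rounds with $c_t(x_t)>\gamma$ and $C_t(x_t)\le y$. Then
$$N(\gamma,y)\le\dim_\gamma(\mathcal C)\,y/\gamma.\tag{5}$$
To see this, place these rounds, in order, into $\lfloor y/\gamma\rfloor$ buckets. Put round $t$ in a bucket whose current members $r$ satisfy $\sum_rc_r(x_t)\le\gamma$. Such a bucket exists because $C_{t-1}(x_t)<y-\gamma<\lfloor y/\gamma\rfloor\gamma$. Each bucket is an eluder sequence, which proves (5).

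**Arms.** If $y,z\in\mathbb R^d_{\ge0}$ satisfy $\sum_ay_a\le1$ and $\langle y,z\rangle\le B$, then
$$\sum_a\big(y_a-h(z_a)\big)^+\le\mu.\tag{6}$$
Indeed, suppose that $S=\{a:y_a>h(z_a)\}$ is nonempty, and let $a^*$ minimize $z_a$ over $S$. Then
$$\sum_{a\in S}y_a\le\min\{1,B/z_{a^*}\}\le\mu+h(z_{a^*})\le\mu+\sum_{a\in S}h(z_a).$$

**Fresh phases.** In all lower bounds the resources have identical costs. Let $z\rho\le1$. A phase of $\lfloor T/z\rfloor$ rounds is *fresh* if some action $x$ has no cost before it and cost $1$ throughout it. After $y$ rounds of the phase, the mixture $\min\{1,B/y\}\,x$ lies in $P_t$. Cut the phase into $N$ nearly equal legs. Their total cost is a Riemann sum for
$$\int_0^{T/z}\min\{1,B/y\}\,dy=B\ln\frac e{z\rho},\tag{7}$$
with error at most $T/N+2$. When applying Lemma 4 to such legs, we let $T\to\infty$, then $\kappa\to0$, then $N\to\infty$.

Presenting the functions of a binary eluder sequence in consecutive phases makes every phase fresh. For arms, the indicators of single arms form such a sequence.

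**Proof of Theorem 1(a).** Consider a binary class with $d<\infty$. In each round with $c_t\ne0$, choose $x_t$ to minimize $y_t:=C_t(x_t)$ subject to $c_t(x_t)=1$. Every mixture has $y_tc_t(\xi)\le C_t(\xi)$, so $(s_t-\mu)^+\le h(y_t)$. By (5) with $\gamma\to1$, at most $dy$ rounds have $y_t\le y$. Hence
$$\sum_th(y_t)\le d\sum_{y\ge1}h(y)\le dB\ln(1/\mu).$$

For $d$ arms, (6) with $z_a=C_t(a)$ gives $(s_t-\mu)^+\le\sum_ac_t(a)h(C_t(a))$. For each arm, the sum over $t$ is at most $\int h$. This proves (2) in both cases.

If $d\rho<1$, take $\mu=d\rho$ in (2) to get $\sum_ts_t\le\varphi(d,\rho)B$. Conversely, $d$ fresh phases with $z=d$ give $\mathcal E\ge\varphi(d,\rho)$, by (1) and (7).

If $d\rho\ge1$, present an eluder sequence of length $T=\lceil1/\rho\rceil$. Then $B\ge1$ and every $s_t$ equals $1$, so $\mathcal E=1/\rho$. ∎

**Proof of Theorem 1(b).** For the lower bound, present an eluder sequence of length $T=d^*$ with threshold $\gamma'\ge d^*\rho=B$. Then $C_j(x_j)\le2c_j(x_j)$. Playing $x_j$ with probability $B/(2c_j(x_j))$ shows that $s_j\ge B/2$.

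For the upper bound, let $\gamma=(d^*+1)\rho$, so that $\dim_\gamma(\mathcal C)\le d^*$. Take any mixtures $\xi_t$ with $C_t(\xi_t)\le B$. The function $(B+C_t)/B$ has mean at most $2$ under $\xi_t$. So some $x_t$ in its support satisfies
$$c_t(\xi_t)\le2c_t(x_t)\,\frac{B}{B+C_t(x_t)}.$$
Rounds with $c_t(x_t)\le\gamma$ contribute at most $2\gamma T=2(d^*+1)B$. If $\gamma\ge1$ there are no other rounds. Otherwise, let $G(y)$ be the sum of $c_t(x_t)$ over the remaining rounds with $C_t(x_t)\le y$. By (5),
$$G(y)=\gamma N(\gamma,y)+\int_\gamma^1N(v,y)\,dv\le d^*y\ln(e/\rho).$$
Integration by parts bounds the contribution of these rounds by
$$2\int_0^T\frac{B}{B+y}\,dG(y)\le2d^*\ln(e/\rho)\int_0^T\frac{B\,dy}{B+y}\le2d^*B\ln^2(e/\rho).$$
Adding the two contributions proves the claim. ∎

**Proof of Theorem 1(c).** Let $U$ be the set of functions $g\in\operatorname{span}\mathcal C$ with $0\le g\le1$. It is compact and convex. It has positive volume, because it contains $0$ and a basis. Define the Minkowski sums
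$$Z_0=aB\cdot U,\qquad Z_t=Z_{t-1}+[0,c_t].$$

Suppose that $C_t(\xi)\le B$ and $c_t(\xi)>0$. Every $g\in Z_t$ has $0\le g(\xi)\le(1+a)B$. So each chord of $Z_t$ parallel to $c_t$ has length at most $(1+a)B/c_t(\xi)$, in units of $c_t$. The corresponding chord of $Z_{t-1}$ is shorter by exactly one unit. By Fubini's theorem,
$$\operatorname{vol}Z_{t-1}\le\Big(1-\frac{s_t}{(1+a)B}\Big)\operatorname{vol}Z_t.$$
Since $Z_T\subseteq(aB+T)U$, taking logarithms and summing gives
$$\sum_t\frac{s_t}{(1+a)B}\le\ln\frac{\operatorname{vol}Z_T}{\operatorname{vol}Z_0}\le d\ln\Big(1+\frac1{a\rho}\Big).\qquad∎$$

### A.2 Proofs for Section 6

**Proof of Corollary 6.** Let $d_t$ be the larger of $1$ and the eluder dimension of the costs seen through round $t$. Use the baseline $Q_t=P_t/A_{d_t}$. For each resource, (2) with $\mu=\rho$ gives
$$\sum_{t:\,d_t\le d}s_t\le dB\ln(e/\rho)\qquad\text{for all }d.$$
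Summation by parts yields $\sum_ts_t/A_{d_t}\le B\ln(e/\rho)\sum_d1/A_d\le B$. Hence $\mathrm{rel}_n(Q)\le B$, and Corollary 3 applies.

Conversely, use $D$ fresh phases with $z=D$. The first $d$ phases involve $d$ functions, and so have eluder dimension at most $d$. In Lemma 4, the reward on input $j$ does not depend on the costs after $I_j$. The ratio $A_d$ therefore applies to every leg of phase $d$. By (7), $\sum_{d\le D}A_d^{-1}\ln\frac e{D\rho}\le1$. ∎

**Proof of Corollary 7.** Take $\varepsilon=1/4$ and $\delta=1/T$ in Theorem 2, so that $n=O(\log T)$. Every leg for $P$ costs at most $B$, so $\mathrm{rel}_n(P)\le B\min\{\varphi,n\}$. The baseline $P/(4\min\{\varphi,n\})$ gives the upper bound.

For the lower bound, use $\min\{d,\lfloor1/\rho\rfloor\}$ equal fresh phases. Cut each one after $\lfloor B\rfloor,2\lfloor B\rfloor,4\lfloor B\rfloor,\dots$ rounds. This gives $\Omega(\varphi)$ legs, each of cost at least $\lfloor B\rfloor/2$. Keep the first $n$ of them, with $n$ as large as possible subject to $n\le\log_2(B/R)$. Lemma 4 with $\kappa=1/2$ and $R'=3R$ gives $n\lfloor B\rfloor/(2\alpha)\le5B$. Thus $\alpha=\Omega(n)$. ∎

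### A.3 Proofs for Section 7

**Proof of Theorem 8.** Assume condition 2. Let
$$S_t=\{\xi:\ c_{I,i}(\xi)\le\rho|I|+2\Delta\text{ for all }i\text{ and all intervals }I\subseteq[t]\},$$
and use the baseline $Q_t=(P_t/A)\cup\beta S_t$. Under i.i.d. costs, (4) implies that $S_T$ contains every mixture that is feasible for $\mathrm{OPT}^{\mathrm{LP}}$. It therefore suffices to compete with $Q$.

Put $\mu=z\rho\le1$, so that $\beta\rho\le\mu/A$. Whichever part of $Q$ its mixture comes from, a leg $I$ costs at most $\frac1A\sum_{t\in I}(\mu+(s_t-\mu)^+)+2\Delta$. By (2),
$$\mathrm{rel}_n(Q)\le\frac BA\Big(z+d\ln\frac1{z\rho}\Big)+2n\Delta\le B+o(T).$$
Corollary 3 gives condition 1.

Now assume condition 1, and let $(g_j,x_j)_{j\le d}$ be a binary eluder sequence. Up to rounding, present:

- $g_1$ for $T/z$ rounds;
- $g_1$ for a further $T(1-d/z)$ rounds, which form a single leg $I$;
- each of $g_2,\dots,g_d$ for $T/z$ rounds.

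In Lemma 4, each of the $d$ fresh phases contributes $\frac BA\ln\frac e{z\rho}$ to $\sum_jv_j$.

Consider the input whose rewards end with $I$. The algorithm would earn the same if the costs stayed equal to $g_1$ forever. Those costs are i.i.d., and $\rho x_1$ is feasible for them. So $I$ contributes $\beta\rho|I|=\beta B(1-d/z)$, which equals $B(z-d)/A$ for both possible values of $z$. Lemma 4 gives $d\ln\frac e{z\rho}+z-d\le A$, which is condition 2. ∎

**Proof of the remark.** By Theorem 5, $A\ge d$. Let $u=(d-1)/A$. In a first leg of $(1-u)T$ rounds, give arm 1 cost $\rho$ and the other arms cost $0$, with rewards as in Lemma 4. If this request were repeated until round $T$, the algorithm would have to play arm 1 at least $\beta T-o(T)$ times in expectation. At most $uT$ of these plays come after the first leg, so we may take $v_1=(\beta-u)B$.

Follow with $d-1$ fresh phases of length $T/A$. Lemma 4 gives $\beta-u+u\ln\frac e{A\rho}\le1$, which is the claim. ∎

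### A.4 Proofs for Section 8

**Upper bounds in Theorem 9.** Fix a resource, and define $\bar s_t$ like $s_t$ but from the mean costs. On the event (4), an $n$-leg relay for $P$ costs at most
$$(1+\Delta/B)\sum_t\bar s_t+2n\Delta.$$
By Corollary 3, it suffices to show that $\sum_t\bar s_t\le\alpha B$ for each claimed ratio $\alpha$.

*Regimes.* If round $t$ is the $y$-th occurrence of its mean, then $\bar s_t\le\min\{1,B/y\}$. Each $y$ arises at most $d$ times. So (2) holds for $\bar s_t$, and we take $\mu=\min\{1,d\rho\}$.

*Smoothness.* Let $p_t\le1/\sigma$ be the density with respect to the base measure $\nu$, and let $\Pi_t=\sum_{s\le t}p_s$. For any $\theta>0$ and any mixture with $\bar C_t(\xi)\le B$,
$$\bar c_t(\xi)\le\theta B+\int(p_t-\theta\Pi_t)^+d\nu\le\theta B+\int p_t\,(1-\theta\sigma\Pi_t)^+d\nu.$$
Pointwise,
$$\sum_tp_t(1-\theta\sigma\Pi_t)^+\le\int_0^\infty(1-\theta\sigma y)^+dy=\frac1{2\theta\sigma}.$$
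Hence $\sum_t\bar s_t\le\theta BT+1/(2\theta\sigma)$. The best $\theta$ gives $B\sqrt{2/(\sigma\rho)}$.

*Drift.* Let $\delta_r=\|\bar c_{r+1}-\bar c_r\|_\infty$, $w=\lceil\sqrt{2BT/V}\rceil$, and $w_t=\min\{t,w\}$. Comparing $\bar c_t$ with the average of the last $w_t$ means gives
$$\bar s_t\le\min\{1,B/w_t\}+\sum_{r<t}\delta_r\Big(1-\frac{t-r}w\Big)^+.$$
Summing over $t$,
$$\sum_t\bar s_t\le B\ln\frac e\rho+\frac{TB}w+\frac{V(w-1)}2\le B\ln\frac e\rho+B\sqrt{2V/\rho}.\qquad∎$$

**Lower bounds in Theorem 9.** For regimes, use $\min\{d,\lceil1/\rho\rceil\}$ equal phases, in each of which a new arm costs $1$ and the others cost $0$. If $d\rho<1$, apply (7) and Lemma 4. Otherwise each phase has at most $B$ rounds, so the phases form a relay of cost $T-O(1)$, and Lemma 4 applies again.

For the other two models, let $w=\sqrt{2\rho/M}$. We may assume $w<1$, since the bound is otherwise trivial. Take a large $N$, and set $k=\lfloor wN\rfloor-1$ and $q=M/N$. Define windows $W_j=(j-k,j]\cap[N]$. The non-void actions are $x_k,\dots,x_N$, and each $e\in[N]$ defines a cost function $g_e(x_j)=\mathbf 1[e\in W_j]$.

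There are $N$ phases of $\lfloor T/N\rfloor$ rounds, and leftover rounds continue the last phase. In each round of phase $j$, independently, draw $g_e$ with probability $q$ for each $e\in W_j$, and the zero function otherwise. This is valid because $kq\le\sqrt{2\rho M}\le1$.

The mean cost of any action changes by at most $q$ between phases, so the drift is at most $M$. If $M=(1-\sigma)/\sigma$, the input is $\sigma$-smooth: give mass $\sigma$ to the zero function and $(1-\sigma)/N$ to each $g_e$.

The mean cost of $x_j$ is $q(k-r)^+$ in phase $j-r$. Its total through phase $j$ is at most
$$\frac TN\cdot\frac{qk(k+1)}2\le\frac{TMw^2}2=B.$$
By (4), the mixture $\frac B{B+\Delta}x_j$ is feasible at the end of phase $j$ with high probability. Apply Lemma 4 with phases $k,\dots,N$ as the intervals. Every competitive ratio satisfies
$$\alpha\ge\frac{(N-k+1)\,kq}{N\rho}.$$
As $N\to\infty$, the right side tends to $(1-w)Mw/\rho=\sqrt{2M/\rho}-2$. ∎

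### A.5 Proofs for Section 9

**Proof of Theorem 10.** The lower bound follows from Theorems 1(a) and 5. For the upper bound, set
$$\iota=\ln(8mKT/\delta),\qquad W=\sqrt{KT\iota},\qquad\gamma=\iota/W,\qquad B'=B+W.$$
Let $\varepsilon=C_0W/B$ for a large absolute constant $C_0$, and let $\theta=(1-\varepsilon)/\alpha$. We may assume $\varepsilon\le1/2$, since the bound is otherwise trivial.

We use EXP3.P on the $K+1$ actions. For adaptively chosen utilities in an interval of length $G$, its regret on every prefix is $O(GW)$ with probability at least $1-\delta/4$ (Auer et al., 2002; Immorlica et al., 2022, state the prefix form).

**The algorithm.** Let $p_t$ be the distribution of the action actually played. For non-void arms define
$$\hat c_{t,i}(a)=\frac{c_{t,i}(a)\,\mathbf 1[x_t=a]}{p_t(a)+\gamma},\qquad\hat C_{t,i}=\sum_{s\le t}\hat c_{s,i}.$$
The estimates for $\varnothing$ are zero. In round $t$, EXP3.P proposes $a_t\sim\zeta_t$. Let $i_t$ maximize $\hat C_{t-1,i}(\zeta_t)$, and set
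$$g_t=\max\{1,\hat C_{t-1,i_t}(\zeta_t)/B'\},\qquad y_t=\zeta_t/g_t.$$
Draw $\chi_t\sim\mathrm{Bernoulli}(\theta/g_t)$ independently of $a_t$. Play $a_t$ if $\chi_t=1$ and $\varnothing$ otherwise, so that $p_t=\theta y_t$. Return to EXP3.P the value at $a_t$ of
$$u_t(a)=\frac{\chi_tg_t}\theta f_t(a)-\mathbf 1[g_t>1]\,\frac{\hat C_{t-1,i_t}(a)}{B'},$$
which is observable. If an estimate $\hat C_{t,i}(a)$ ever exceeds $T+W$, play $\varnothing$ forever. Until then $g_t\le1/\rho$, and the utilities lie in $[-1/\rho,2\alpha/\rho]$.

We analyze this process without enforcing the budgets, and show that it respects them. The events used below hold simultaneously with probability at least $1-\delta$, by a union bound.

**Step 1: the estimates are optimistic.** The inequality $v/(1+v)\le\ln(1+v)$ gives
$$\mathbb E_t\,e^{\gamma\hat c_{t,i}(a)}\le1+\gamma c_{t,i}(a)\le e^{\gamma c_{t,i}(a)},$$
where $\mathbb E_t$ conditions on the past and on the current request. By Ville's inequality, $\hat C_{t,i}(a)\le C_{t,i}(a)+W$ for all $t,i,a$. In particular, no estimate exceeds $T+W$.

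**Step 2: the reward.** Let $\bar u_t=\mathbb E_tu_t$. By the regret bound and Azuma–Hoeffding,
$$\sum_{t\le\tau}\big(\bar u_t(\xi)-\bar u_t(\zeta_t)\big)\le O(\alpha W/\rho)\qquad\text{for all }\xi,\tau.$$
If $\xi\in P_\tau$ and $t\le\tau$, Step 1 gives $\hat C_{t-1,i_t}(\xi)\le B'$. Therefore
$$\bar u_t(\xi)-\bar u_t(\zeta_t)\ge f_t(\xi)-f_t(\zeta_t)+g_t-1\ge f_t(\xi)-f_t(y_t).$$
It follows that $\sum_tf_t(y_t)\ge\mathrm{OPT}^{\mathrm{FD}}-O(\alpha W/\rho)$. The realized reward is at least $\theta\sum_tf_t(y_t)-O(W)$. Since $\varepsilon T=O(W/\rho)$, this is the claimed bound.

**Step 3: the consumption.** Fix a resource. Let $\mu=\min\{1,K\rho\}$ and $B''=B+2W$, and define $h$ with $B''$ in place of $B$. In round $t$, put
$$z_a=\hat C_{t-1}(a)+1/\gamma\ge\hat C_t(a),\qquad w_t(a)=\min\{y_t(a),h(z_a)\}.$$
We have $\langle y_t,z\rangle\le B'+1/\gamma\le B''$. So (6) gives $c_t(y_t)\le\mu+\langle c_t,w_t\rangle$.

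Let $Y_t=\theta\langle\hat c_t,w_t\rangle$. Because $\theta w_t(a)\le p_t(a)$, we have $0\le Y_t\le1$ and
$$\mathbb E_tY_t\ge\theta\langle c_t,w_t\rangle-\gamma K.$$
Hence $\mathbb E_t[c_t(x_t)-Y_t]\le\theta\mu+\gamma K$. Since $h$ is non-increasing,
$$\sum_tY_t\le\theta\sum_a\sum_t\hat c_t(a)\,h(\hat C_t(a))\le\theta KB''\ln(1/\mu).$$
By Azuma–Hoeffding and $\gamma KT=W$, the total consumption is at most
$$\theta\big(\mu T+KB''\ln(1/\mu)\big)+O(W)\le\theta\alpha B''+O(W)\le(1-\varepsilon)B+O(W).$$
For $C_0$ large enough, this is at most $B$. ∎
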